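# THE SHARP KANTOROVICH CONSTANT FOR NEWTON-LIKE METHODS UNDER A MYSOVSKII-TYPE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the first Newton step from $x_0$ have length at most $a$. Assume only that the linearization error, normalized at $x_0$, is at most $\frac\ell2\|y-x\|^2$ on the ball of radius $1/\ell$ about $x_0$. We show that in real Banach spaces Kantorovich's constant $1/2$ must then be replaced by the critical parameter $h^*$ of an explicit recursion for convex functions, and that $0.451\le h^*\le0.454$. If $\ell a<h^*$, the modified Newton method converges to the only zero in the ball. Above $h^*$ there are quadratic operators on $C[0,1]$ with no zero. In $\mathbb R^n$ with the maximum norm a zero exists up to $1/2$, but above $h^*$ deterministic methods need $2^{\Omega(n/\log n)}$ evaluations in the worst case to approximate one, and the problem is PPAD-complete for quadratic systems. Under the same condition at a simple zero, we find the sharp one-step error bound for Newton's method and its radius of monotone convergence, $(2\sqrt5-4)/\ell$.

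*Mathematics Subject Classification:* 65J15, 47J25, 47H10, 68Q17.

*Key words and phrases:* Newton-like method, Banach space, Mysovskii-type condition, majorizing function, convergence radius.

## 1. Introduction

Let $X,Y$ be real Banach spaces, $D\subseteq X$ open, and $F:D\to Y$ Fréchet differentiable. Solutions of
$$F(x)=0\tag{1}$$
are commonly computed by Newton-like methods
$$x_{n+1}=x_n-A(x_n)^{-1}F(x_n)\qquad(n\ge0).\tag{2}$$
The choice $A(x)=F'(x)$ gives Newton's method, and $A(x)=F'(x_0)$ gives the modified Newton method.

The semilocal theorem of Argyros [1] rests on two estimates, one for the linearization error and one for $A(x)-A(x_0)$. Remark 1(f) of [1] observes that the first is needed only in the direction of the step. This leads to a Mysovskii-type condition with possibly smaller majorants. The second estimate is kept in the operator norm.

We ask what remains of Kantorovich's theorem when the directional estimate is the *only* smoothness hypothesis. Thus we assume that $F'(x_0)^{-1}\in L(Y,X)$ and that, for some $a,\ell>0$,
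$$\|F'(x_0)^{-1}F(x_0)\|\le a,\tag{3}$$
$$\|F'(x_0)^{-1}[F(y)-F(x)-F'(x)(y-x)]\|\le\tfrac\ell2\|y-x\|^2\tag{4}$$
for all $x,y$ in the closed ball $\bar U(x_0,1/\ell)\subseteq D$. We write $h=\ell a$.

In Hilbert space, (4) amounts to the usual Lipschitz condition, and the answer is $h\le1/2$. In a general Banach space, Kantorovich's theorem gives $h\le1/4$ and the contraction principle gives $h<3/8$. We show that the true threshold is a constant $h^*=0.45\ldots$.

Section 2 proves convergence for $h<h^*$, using a sequence of majorizing *functions* in place of a majorizing sequence of numbers. Section 3 shows that for $h>h^*$ a solution may fail to exist, or may be intractable to find, whatever the choice of $A$. Section 4 gives the local result. Earlier work is compared in the remarks.

## 2. Semilocal convergence analysis

Let $0<h\le1/2$ and $r=1-\sqrt{1-2h}$, so that $r=h+r^2/2$. Let $\mathcal K$ be the set of convex non-decreasing functions $k:[0,\infty)\to(0,\infty)$ with $r\sigma\le k(\sigma)\le k(0)+r\sigma$. Such functions are $r$-Lipschitz. Define
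$$\Psi k(\sigma)=\inf_{\substack{s,t\ge0,\ s+t>0\\ s-t=\sigma}}\frac{k(s)^2+k(t)^2}{2(s+t)},\qquad \Phi k(\sigma)=h\sigma+\Psi k(\sigma),\tag{5}$$
and
$$k_0(\sigma)=1+r\sigma,\qquad k_{n+1}=\Phi k_n,\qquad c_n=k_n(0)\qquad(n\ge0).\tag{6}$$

**LEMMA 1.** (i) *For $k\in\mathcal K$, the function $\Psi k$ is non-decreasing on $[0,\infty)$ and $\Phi k\in\mathcal K$. The infimum in (5) is attained, and every minimizer satisfies*
$$\max\{k(s),k(t)\}\le\tfrac{1+\sqrt2}{2}\,r\,(s+t).\tag{7}$$

(ii) *The limit $\rho(h)=\lim c_n^{1/n}$ exists, and $\rho(h)/h$ is non-decreasing.*

(iii) $\rho(0.451)\le1\le\rho(0.454)$.

*Proof.* (i) The quotient in (5) is convex and symmetric in $(s,t)$. Hence $\Psi k$, defined by (5) on all of $\mathbb R$, is convex and even, and so non-decreasing on $[0,\infty)$. The quotient tends to infinity as $s+t\to0$ or $\infty$, so the infimum is attained and positive.

From $k(s)\ge rs$ we get $\Psi k(\sigma)\ge r^2\sigma/2$. The choice $t=0$ gives $\Psi k(\sigma)\le r^2\sigma/2+O(1)$ as $\sigma\to\infty$. Thus $\Phi k\in\mathcal K$.

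At a minimizer, the right derivative of the quotient in the direction $(1,1)$ is non-negative. With $p_1=k(s)/(s+t)$ and $p_2=k(t)/(s+t)$, this implies $p_1^2+p_2^2\le r(p_1+p_2)$. Hence $(p_i-r/2)^2\le r^2/2$, which gives (7).

(ii) The map $\Phi$ preserves order and commutes with each rescaling $k\mapsto ck(\cdot/c)$, $c>0$. Since $k_n\le c_nk_0(\cdot/c_n)$, we obtain $c_{n+j}\le c_nc_j$. So the limit exists.

Let $\theta>1$ with $\theta h\le1/2$, and let $\hat k_n$ be the functions (6) for the parameter $\theta h$. We claim that
$$\hat k_n(\sigma)\ge\theta^nk_n(\theta^{1-n}\sigma).$$
For $n=0$ this holds because $r/h$ increases with $h$. If it holds for $n$, then (5) and (i) give
$$\Psi\hat k_n(\sigma)\ge\theta^{n+1}\Psi k_n(\theta^{1-n}\sigma)\ge\theta^{n+1}\Psi k_n(\theta^{-n}\sigma).$$
Adding $\theta h\sigma$ proves the claim for $n+1$. Therefore $\rho(\theta h)\ge\theta\rho(h)$.

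(iii) Let $h=0.451$. The numbers

| $j$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $t_j$ | 3 | 2 | 2 | 2 | 2 | 1 | 1 | 1 | 1 | 1 | 0 |
| $K_j$ | 1.729 | 2.211 | 2.688 | 3.220 | 3.768 | 4.333 | 4.919 | 5.524 | 6.141 | 6.765 | 7.391 |

satisfy
$$\tfrac12+rj\le K_j,\qquad hj+\frac{K_{j+t_j}^2+K_{t_j}^2}{2(j+2t_j)}\le K_j.$$
The functions $\frac12k_n(2\,\cdot)$ obey the same recursion as $k_n$. By induction, $\frac12k_n(2j)\le K_j$ for all $n$ and $0\le j\le10$. Hence $(c_n)$ is bounded.

Now let $h=0.454$. Given two lines $\xi_i\sigma+\zeta_i$, $\xi_j\sigma+\zeta_j$ with non-negative coefficients and $\beta\in[0,1]$, put
$$\alpha=\sqrt{1-\beta^2},\qquad\mu=\alpha\xi_j-\beta\xi_i,\qquad\nu=\beta\zeta_i+\alpha\zeta_j,$$
$$\xi=h+\tfrac12(\xi_i^2-\mu^2),\qquad\zeta=\xi_i\zeta_i+\mu\nu.$$
Expansion gives
$$\begin{aligned}&(\xi_is+\zeta_i)^2+(\xi_jt+\zeta_j)^2-2(s+t)[(\xi-h)(s-t)+\zeta]\\&\qquad=(\mu s-\nu)^2+[(\alpha\xi_i+\beta\xi_j)t-(\alpha\zeta_i-\beta\zeta_j)]^2.\end{aligned}$$
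So if $k$ lies above both lines, then $\Phi k(\sigma)\ge\xi\sigma+\zeta$. We apply this to four lines; the last two columns are rounded down.

| $p$ | $\xi_p$ | $\zeta_p$ | $(i,j)$ | $\beta$ | $\xi$ | $\zeta$ |
|---|---|---|---|---|---|---|
| 1 | 0.483 | 1 | (3,2) | 0.014 | 0.48309 | 1.0021 |
| 2 | 0.520 | 0.970 | (3,2) | 0.143 | 0.52012 | 0.9702 |
| 3 | 0.566 | 0.882 | (4,1) | 0.160 | 0.56615 | 0.8822 |
| 4 | 0.607 | 0.760 | (4,1) | 0.338 | 0.60712 | 0.7601 |

In each row $\xi\ge\xi_p$ and $\zeta\ge\zeta_p$. Since $k_0$ lies above all four lines, so does every $k_n$. Hence $c_n\ge1$. ∎

We define
$$h^*=\sup\{h\in(0,\tfrac12]:\rho(h)<1\}.\tag{8}$$
By Lemma 1, $0.451\le h^*\le0.454$. Moreover $\rho(h)\le h/h^*$ for $h<h^*$, and $\rho(h)>1$ for $h>h^*$.

Replacing $F$ by $u\mapsto\ell F'(x_0)^{-1}F(x_0+u/\ell)$, we may assume in proofs that $x_0=0$, $F'(0)=I$ and $\ell=1$. Write
$$T(x)=x-F(x)=b+N(x),\qquad b=T(0).\tag{9}$$
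Then $\|b\|\le h$, $N(0)=0$ and $N'(0)=0$. The linearization error of $N$ on $\bar U(0,1)$ is at most $\frac12\|y-x\|^2$.

**LEMMA 2.** *Let $\|x\|\le1$, $z\in X$, $s,t\ge0$ and $s+t>0$. If $\|sx+z\|$ and $\|tx-z\|$ are at most $s+t$, then*
$$\|(s-t)N(x)+N'(x)z\|\le\frac{\|sx+z\|^2+\|tx-z\|^2}{2(s+t)}.\tag{10}$$

*Proof.* Put $u=(sx+z)/(s+t)$ and $v=(tx-z)/(s+t)$. These points lie in the unit ball, $u+v=x$, and $tu-sv=z$. Comparing the expansions of $N(u)$ at $0$ and at $x$ gives
$$\|N(x)-N'(x)v\|\le\tfrac12(\|u\|^2+\|v\|^2).$$
By symmetry the same bound holds for $N(x)-N'(x)u$. Subtract $t$ times the second vector from $s$ times the first. ∎

**THEOREM 1.** *Suppose that (3) and (4) hold and $h=\ell a<h^*$. Then:*

(i) *Equation (1) has exactly one solution $x^*$ in $\bar U(x_0,1/\ell)$.*

(ii) *The modified Newton method stays in $\bar U(x_0,r/\ell)$ and converges to $x^*$, with*
$$\|x_n-x^*\|\le c_nr/\ell,\qquad\lim c_n^{1/n}\le h/h^*<1.\tag{11}$$

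(iii) *$F'(x^*)$ is invertible and $\|F'(x^*)^{-1}F'(x_0)\|\le\sum_{n\ge0}c_n$.*

*Proof.* We use the normalization (9), in which the method reads $x_{n+1}=T(x_n)$. Since $\|T(x)\|\le h+\|x\|^2/2$, the map $T$ sends $\bar U(0,r)$ into itself. For the same reason, every fixed point in $\bar U(0,1)$ lies in $\bar U(0,r)$.

Let $\|y\|\le r$ and $\|z\|\le1$. Put $y_n=T^n(y)$ and $z_n=(T^n)'(y)z$. We show that
$$\|\sigma y_n\pm z_n\|\le k_n(\sigma)\qquad(\sigma\ge0,\ n\ge0).\tag{12}$$
For $n=0$ this is the triangle inequality. Assume (12) for $n$, and let $(s,t)$ be a minimizer for $\Psi k_n(\sigma)$. We have
$$\sigma y_{n+1}\pm z_{n+1}=\sigma b+(s-t)N(y_n)+N'(y_n)(\pm z_n).$$
As $r<0.7$, inequalities (7) and (12) show that Lemma 2 applies. It bounds the norm of this vector by $h\sigma+\Psi k_n(\sigma)=k_{n+1}(\sigma)$, which proves (12).

Taking $\sigma=0$, we find $\|(T^n)'(y)\|\le c_n$. Hence $T^n$ is $c_n$-Lipschitz on $\bar U(0,r)$, and it is a contraction for large $n$. This proves (i) and (ii). Finally, $\|T'(x^*)^n\|\le c_n$, so the Neumann series gives (iii). ∎

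**REMARK 1.** (a) Berger, Absil, Jungers and Nesterov [3] compare remainder bounds with Lipschitz constants. Their estimates, applied to each linear functional of $F'(x_0)^{-1}F$, give an operator-norm Lipschitz constant $L\le2\ell$. The factor $2$ can occur, and it can be omitted in Hilbert space. The case $s=t$ of Lemma 2 is the comparison used in the proof of their Theorem 4.1. The unequal weights are what make the recursion (12) possible.

(b) With $L=2\ell$, Kantorovich's theorem [9] requires $h\le1/4$. So does [1, Remark 1(f)] with the center majorant $2\ell t$. Theorem 1 improves on Kantorovich's criterion whenever $L\ge1.11\ell$. Refinements such as [2] exploit a center-Lipschitz constant smaller than $L$, which (4) does not provide. The usual Mysovskii-type theorems [7] assume invertibility of $F'$ throughout the domain.

(c) Since $c_1=2r$, the map $T$ itself is guaranteed to be a contraction for $h<3/8$. Beyond that value, (12) uses the fact that $y_n$ and $z_n$ cannot remain in the worst relative position at every step.

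## 3. Optimality of the constant

If $X$ is finite-dimensional and $h\le1/2$, then $T$ has a fixed point in $\bar U(0,r)$ by Brouwer's theorem. For fixed $h<h^*$, Theorem 1 finds it to accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ evaluations in any dimension. Above $h^*$ the situation is different.

Throughout this section $\mathbb R^n$ carries the maximum norm. A *gate* is a polynomial $b+\frac12q(u)$, where $|b|\le h$ and $q$ is a quadratic form with $|q(u)|\le\|u\|^2$. If every component of $T$ is a gate, then $F=I-T$ satisfies (3) and (4) with
$$x_0=0,\qquad F'(0)=I,\qquad\ell=1,\qquad a=h.\tag{13}$$

**THEOREM 2.** *Let $h^*<h\le1/2$. There are $\varepsilon,c>0$, depending on $h$, with the following properties.*

(i) *Some quadratic polynomial operator $F$ on $C[0,1]$ satisfies (3), (4), (13) and has no zero in $C[0,1]$. Moreover $\|F\|\ge\varepsilon$ on the closed unit ball.*

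(ii) *Let $n$ be large. Consider a deterministic method which, for every smooth $F:\mathbb R^n\to\mathbb R^n$ satisfying (3), (4), (13), returns a point within distance $\varepsilon$ of a zero. In the worst case it must evaluate $F$ at $2^{cn/\log n}$ or more points, even if each evaluation also returns all derivatives.*

(iii) *There is a finite list of gates with rational coefficients for which the following problem is PPAD-complete: given $T:\mathbb R^n\to\mathbb R^n$ whose components are gates from the list applied to specified variables, find $y\in[-1,1]^n$ with $\|y-T(y)\|\le\varepsilon$.*

A *circuit* is a finite list of variables, each defined by a gate in the inputs and the earlier variables. Its last variable is the output. Let $\mathcal C$ be the set of polynomials computed by circuits. This set is closed under substitution and under sign changes of the inputs or the output, and it contains $uv/2$. Using a variable with constant value $h>2/5$ as a factor, we see that it also contains
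$$b+\sum\lambda_iu_i\qquad\text{whenever }|b|\le\tfrac25,\ \ \sum|\lambda_i|\le\tfrac15.$$
The next lemma is the converse of (12).

**LEMMA 3.** *If $h^*<h\le1/2$, then for every real $M$ there is $g\in\mathcal C$ with $g(0)=0$ and $g'(0)=M$.*

*Proof.* Choose $h_1\in(h^*,h)$, and let $r_1,k_n,c_n$ belong to $h_1$. Put
$$\Lambda_n=\{(\xi,\zeta):|\xi|\sigma+|\zeta|\le k_n(\sigma)\text{ for all }\sigma\ge0\}.$$
We find $\delta>0$, independent of $n$, such that each $(\xi,\zeta)\in\Lambda_n$ admits $g\in\mathcal C$ with
$$g(0)=\xi,\qquad g'(0)=\delta\zeta.\tag{14}$$
This suffices, because $(0,\zeta)\in\Lambda_n$ for $|\zeta|\le c_n$, and $c_n\to\infty$.

We have $\Lambda_0=[-r_1,r_1]\times[-1,1]$. Iterating $u\mapsto h+u^2/2$ from $0$ produces a constant $\gamma\ge r_1$ in $\mathcal C$. Since $h+\gamma^2/2>r_1$, there is $\alpha_0\in(0,1)$ such that every $\xi\in[-r_1,r_1]$ equals $b+\alpha\gamma^2/2$ with $|b|\le h$ and $|\alpha|\le\alpha_0$. Then
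$$g(s)=b+\tfrac12\gamma\,[\alpha\gamma+(1-\alpha_0)\zeta s]$$
satisfies (14) with $\delta=(1-\alpha_0)\gamma/2$.

Assume the claim for $n$, and write $k=k_n$. Let $(\xi,\zeta)\in\Lambda_{n+1}$; we may take $\xi,\zeta\ge0$. Put $b=\min\{\xi,h_1\}$ and $\eta=\xi-b$. Then $\eta\sigma+\zeta\le\Psi k(\sigma)$ for $\sigma\ge0$. For $\eta>0$ this follows from the definition of $\Lambda_{n+1}$, and for $\eta=0$ from the monotonicity of $\Psi k$. Consequently,
$$2(s+t)[\eta(s-t)+\zeta]\le k(s)^2+k(t)^2\qquad(s,t\ge0).\tag{15}$$
Define
$$\omega=\max_{t\ge0}\,[2\zeta t-2\eta t^2-k(t)^2],\qquad P(\sigma,\tau)=2\eta\sigma^2+2\zeta\sigma\tau+\omega\tau^2.$$
By the choice of $\omega$ and (15),
$$-k(s)^2\le P(-s,1)\le P(s,1)\le k(s)^2\qquad(s\ge0),$$
with equality on the left for some $s$. Since $P(1,0)\ge0$, the form $P$ is not definite.

Let $|\cdot|_n$ be the norm on $\mathbb R^2$ with dual unit ball $\Lambda_n$. Supporting lines of $k$ at positive points have non-negative slope and intercept, so $|(\sigma,1)|_n=k(|\sigma|)$. Hence $|P|\le|\cdot|_n^2$.

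We claim that
$$P=q(\lambda_1,\lambda_2),\qquad\lambda_1,\lambda_2\in\Lambda_n,\qquad|q(u)|\le\|u\|^2,\tag{16}$$
where $q$ is a quadratic form and the $\lambda_i$ are regarded as linear functionals. If $P$ is degenerate, then $P=-\lambda_1^2$ and the claim is clear.

Otherwise $\{P>1\}$ consists of two opposite open convex sets that miss the unit ball. Separating one of them from the ball gives $\lambda_1\in\Lambda_n$ with $P\le\lambda_1^2$. Likewise $-P\le\lambda_2^2$ for some $\lambda_2\in\Lambda_n$. These functionals are independent, since otherwise $P$ would be degenerate. Using them as coordinates gives (16), with $-u_2^2\le q(u)\le u_1^2$.

Let $g_1,g_2$ correspond to $\lambda_1,\lambda_2$ by the induction hypothesis. Then $g=b+\frac12q(g_1,g_2)\in\mathcal C$, and
$$g(s)=b+\tfrac12P(1,\delta s)+O(s^2)=\xi+\delta\zeta s+O(s^2).\qquad∎$$

**LEMMA 4.** *If $h^*<h\le1/2$, there is $\kappa\in(0,1/5]$ with the following property. For each $\delta\in(0,1/2)$ there is an odd $S\in\mathcal C$, computed with $O(\log(1/\delta))$ gates, such that*
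$$0\le S\le\kappa\ \text{ on }[0,1],\qquad S\ge(1-\delta)\kappa\ \text{ on }[\delta,1].$$

*Proof.* Take $g$ from Lemma 3 with $M=1500$. The polynomial
$$H(s)=\tfrac1{90}\,[8g(s/10)-8g(-s/10)-g(s/5)+g(-s/5)]$$
is odd, belongs to $\mathcal C$, and equals $20s+O(s^5)$. For $1\le\mu\le2$, the odd polynomial
$$p_\mu(s)=H\big(\tfrac\mu{20}(s-s^3/4)\big)=\mu s-\mu s^3/4+O(s^5)$$
also belongs to $\mathcal C$. Choose $s_0\in(0,1/5]$ so that all $p_\mu$ are increasing and strictly concave on $[0,s_0]$. Then $p_1(s_0)<s_0$, so we can fix $\mu>1$ with $p_\mu(s_0)<s_0$.

The map $p=p_\mu$ has a fixed point $\kappa\in(0,s_0)$ and sends $[0,\kappa]$ onto itself. By strict concavity there is $\theta\in(0,1)$ such that
$$p(s)\ge s/\theta\ \text{ on }[0,\kappa/2],\qquad\kappa-p(s)\le\theta(\kappa-s)\ \text{ on }[\kappa/2,\kappa].$$
Hence $S(s)=p^j(\kappa s)$, where $p^j$ is the $j$th iterate, has the stated properties for some $j=O(\log(1/\delta))$. ∎

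*Proof of Theorem 2.* For (i) and (iii), take $S$ from Lemma 4 with $\delta=\kappa/20$, so that $S\ge7\kappa/8$ on $[\kappa/20,1]$. We use circuits for the four polynomials
$$-S(u),\qquad S\Big(-\frac{u+v+\kappa}{10}\Big),\qquad S\Big(\frac{u\pm\kappa/2}{5}\Big).\tag{17}$$
By uniform continuity there is $\varepsilon\in(0,\kappa/8]$ with the following property. If all variables of one of these circuits lie in $[-1,1]$ and each gate equation holds up to $2\varepsilon$, then the output is correct up to $\kappa/8$.

(i) Let the circuit for $-S$ have $d$ variables. Let $X_0$ be the product of $\mathbb R$ and the space of convergent sequences in $\mathbb R^d$, with the supremum norm. Define $T$ on $X_0$ as follows. Its first coordinate is the constant $\kappa$. Its $j$th block consists of the gates of the circuit for $-S$. The input of this block is the first coordinate if $j=1$, and the output of block $j-1$ otherwise. Clearly $T$ maps $X_0$ into itself.

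Suppose that $y=T(y)$, or that $\|y\|\le1$ and $\|y-T(y)\|\le\varepsilon$. By induction, the outputs of successive blocks alternate in sign and have modulus between $3\kappa/4$ and $9\kappa/8$. This contradicts convergence.

Finally, $X_0=C(\Omega)$ for a countable compact set $\Omega\subset[0,1]$. Let $R:C[0,1]\to C(\Omega)$ be restriction. Let $E:C(\Omega)\to C[0,1]$ be an isometric linear extension operator, given by linear interpolation. Then $F=I-E\circ T\circ R$ has the required properties.

(ii) We use the lower bound of Hirsch, Papadimitriou and Vavasis [8]. There are $L,\tau,c_0>0$ such that, for large $m$, every deterministic algorithm that finds $x$ with $\|G(x)-x\|\le\tau$ for all $L$-Lipschitz maps $G:[-1,1]^m\to[-1,1]^m$ needs at least $2^{c_0m}$ evaluations of $G$ in the worst case.

We first smooth $G$. Fix an integer $M\ge\max\{2,\,2(L+4)/\tau\}$ and put $J=Mm$. Let $\chi:\mathbb R\to[0,1]$ be smooth and $1$-periodic, zero near the integers, and equal to $1$ at distance at least $1/(2J)$ from them. We can arrange $\chi'=O(J)$ and $\chi''=O(J^2)$.

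For $1\le l\le J$, consider the grid with walls $Mx_i-l/J\in\mathbb Z$. Let $\pi_l(x)$ be the center of the cell containing $x$, projected coordinatewise onto the cube. Set
$$\tilde G(x)=\frac1J\sum_{l=1}^JG(\pi_l(x))\prod_{i=1}^m\chi(Mx_i-l/J).$$
This map is smooth on $\mathbb R^m$, it is bounded by $1$, and its first two derivatives have norm $O(m^4)$. At any point, all but at most $m$ of the products equal $1$. Hence $\|\tilde G-G\|\le(L+1)/M$ on the cube. The value and all derivatives of $\tilde G$ at a point are determined by $J$ values of $G$.

Choose $\lambda\in(0,1)$ of order $m^{-4}$ so that $(e,y)\mapsto\lambda e^2\tilde G(5y/\kappa)$ has second derivative of norm at most $1$ on the unit ball. Its value and first derivative vanish at the origin. Put $\Delta=\lambda h^2$, take $S$ from Lemma 4 with $\delta=\Delta/(5M)$, and define $W\in\mathcal C$ by
$$W(u)=\frac1{5M}\sum_{j=1}^MS\Big(\frac{u-\Delta t_j}5\Big),\qquad t_j=-1+\frac{2j-1}M.$$
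Let $|s|\le1$. The average of the numbers $\operatorname{sgn}(s-t_j)$ is within $1/M$ of $s$. Also $S(\Delta(s-t_j)/5)/\kappa$ is within $1/M$ of $\operatorname{sgn}(s-t_j)$ for all but at most one $j$, and within $1$ for that $j$. Therefore
$$|W(\Delta s)|\le\kappa/5,\qquad|5W(\Delta s)/\kappa-s|\le3/M.\tag{18}$$

Consider the system
$$e=h,\qquad u=\lambda e^2\tilde G(5y/\kappa),\qquad y_i=W(u_i)\quad(1\le i\le m),$$
with each $W$ written out as a circuit. It has $O(m\log m)$ unknowns, and the corresponding operator $F=I-T$ satisfies (3), (4), (13). At any zero, (18) shows that $x=5y/\kappa$ lies in the cube and that
$$\|G(x)-x\|\le(L+4)/M\le\tau/2.$$
Decrease $\varepsilon$ so that $5(L+1)\varepsilon/\kappa\le\tau/2$. A point within $\varepsilon$ of a zero then yields, after projection onto the cube, a solution of the problem in [8]. So at least $2^{c_0m}/J$ evaluations of $F$ are needed. Taking $m$ of order $n/\log n$ and padding with trivial equations proves (ii).

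(iii) The map $T$ is an explicit self-map of the cube with an absolute Lipschitz bound, so the problem belongs to PPAD [10]. For hardness we use the problem PURE-CIRCUIT, which is PPAD-complete [6, Theorem 2.1]. It asks for values in $\{0,1,\bot\}$ at a set of nodes, each of which is the output of exactly one constraint. There are two types of constraint:

- NOR, with inputs $u,v$ and one output. The output must be $1$ if both inputs are $0$, and $0$ if either input is $1$.
- PURIFY, with input $u$ and two outputs. At least one output must lie in $\{0,1\}$. If $u\in\{0,1\}$, both outputs must equal $u$.

Represent NOR by the second circuit in (17), and the two outputs of PURIFY by the last two circuits. Identify each node with the output variable of its circuit. Replace the finitely many gates by rational gates that differ from them by at most $\varepsilon$ on the cube; this is possible after shrinking $b$ and $q$ slightly.

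In a solution $y$ of the resulting system, every node has modulus at most $9\kappa/8$. Read a value $\ge3\kappa/4$ as $1$, a value $\le-3\kappa/4$ as $0$, and any other value as $\bot$.

For NOR, the argument of $S$ is at least $\kappa/20$ if both inputs are $0$, and at most $-\kappa/16$ if either is $1$. For PURIFY, one argument always has modulus at least $\kappa/10$. If $|u|\ge3\kappa/4$, both arguments have the sign of $u$ and modulus at least $\kappa/20$. Thus all constraints are satisfied. ∎

**REMARK 2.** (a) Uniqueness also fails above $h^*$, already in finite dimension. With $S$ as in (17), the equation $s=S(s)$ has at least three solutions in $[-\kappa,\kappa]$. Writing it out as a system of gates gives three zeros in the unit ball.

(b) The construction in (i) follows the classical use of a shift to destroy fixed points, due to Kakutani. Smooth Brouwer problems with exponential query complexity appear in [4], and reductions through saturating gates are standard since [6]. The point here is that they can be realized under (3) and (4) as soon as $h>h^*$. The coincidence of a uniqueness threshold with a computational one recalls the results of Weitz [13] and Sly [12] on the hard-core model.

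(c) We do not decide the case $h=h^*$, and we know no closed form for $h^*$. We also do not determine the semilocal threshold for Newton's method started at $x_0$ itself. By Theorem 2(i), it is at most $h^*$.

## 4. Local convergence analysis

Lemma 2 also determines the exact worst case of a Newton step near a solution.

**THEOREM 3.** *Let $F(x^*)=0$ and $F'(x^*)^{-1}\in L(Y,X)$. Suppose that (4) holds with $x^*$ in place of $x_0$ on $\bar U(x^*,1/\ell)\subseteq D$. If $e=\|x-x^*\|<1/(2\ell)$, then $F'(x)$ is invertible and $y=x-F'(x)^{-1}F(x)$ satisfies*
$$\|y-x^*\|\le\frac{\ell e^2}{2\sqrt{1-2\ell e}}.\tag{19}$$
*For each such $e$, equality is attained by a quadratic operator on $\mathbb R^2$ with the $\ell_1$-norm. Consequently, Newton's method converges quadratically, with decreasing errors, from every point of the open ball about $x^*$ of radius*
$$R_1=\frac{2\sqrt5-4}{\ell}=\frac{0.472\ldots}{\ell},$$
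*and no larger radius guarantees decreasing errors.*

*Proof.* Normalize as in (9), so that $x^*=0$, $\ell=1$ and $F=I-N$. We may assume $e>0$. Lemma 2 with $s=t=1$ and $\|z\|=e$ gives $\|N'(x)\|\le2e<1$. Hence $F'(x)$ is invertible, and
$$y=N(x)+N'(x)(y-x).$$
Put $d=\|y\|$ and $w=\frac2e\sqrt{d^2+e^2/4}\ge1$. Take $s=(w+1)/2$, $t=(w-1)/2$ and $z=y-x$. Then
$$\|sx+z\|\le te+d,\qquad\|tx-z\|\le se+d\le\tfrac{1+\sqrt2}2\,ew<w.$$
So Lemma 2 applies and gives
$$d\le\frac{(te+d)^2+(se+d)^2}{2w}=de+e\sqrt{d^2+e^2/4}.$$
Thus $d^2(1-2e)\le e^4/4$, which is (19).

For equality, let $\alpha=\sqrt{1-2e}/(1-e)$ and $\beta=e/(1-e)$, so that $\alpha^2+\beta^2=1$. Define
$$q(u)=\alpha(u_2^2-u_1^2)+2(1+\beta)u_1u_2,\qquad F(u)=\big(u_1,\ u_2-\tfrac12q(u)\big).$$
Then $|q(u)|\le u_1^2+u_2^2+2|u_1u_2|=\|u\|_1^2$, so (4) holds with $\ell=1$. The Newton step from $(e,0)$ leads to
$$\Big(0,\ \frac{\alpha e^2}{2[1-(1+\beta)e]}\Big)=\Big(0,\ \frac{e^2}{2\sqrt{1-2e}}\Big).$$
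Finally, $e/(2\sqrt{1-2e})$ is increasing and is less than $1$ exactly when $e<2\sqrt5-4$. This gives the remaining assertions. ∎

**REMARK 3.** (a) Under the hypotheses of Theorem 3, the radius of Rheinboldt [11], used with the Lipschitz constant $2\ell$, is $1/(3\ell)$. The argument of [1, Remark 2], with directional constant $\ell$ and center constant $2\ell$, gives $2/(5\ell)$ and the error bound $\ell e^2/[2(1-2\ell e)]$. Estimate (19) replaces the factor $1-2\ell e$ by its square root. The forms $q$ in the example are extreme points of the unit ball of quadratic forms on $\ell_1^2$, described in [5].

(b) Under the hypotheses of Theorem 1, put $C=\max\{\sum c_n,\ 1/(1-r)\}$. By Theorem 1(iii), Theorem 3 applies at $x^*$ with $C\ell$ in place of $\ell$. Hence Newton's method converges quadratically from the modified Newton iterate $x_n$ as soon as $Cc_nr<2\sqrt5-4$. The number of preliminary steps depends only on $h$. Quadratic convergence is therefore available throughout the range $h<h^*$.
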